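# Convex Learning under Adaptive Data Deletion: Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic convex optimization admits excess risk $O(1/\sqrt n)$ in every dimension, although uniform convergence fails. We ask how much of this guarantee survives when an adversary inspects all $n$ examples and then deletes an $\epsilon$ fraction of them. Existing bounds pay $\sqrt\epsilon$, depend on the dimension, or need polynomially more data. We show that running any learner on a bootstrap resample of the survivors multiplies its worst-case risk by a constant and adds $O(\epsilon)$. In every normed geometry, the minimax risk is therefore of the order of the clean minimax risk plus $\epsilon$ times the diameter. The Euclidean rates are $\Theta(\epsilon+1/\sqrt n)$ for convex losses and $\Theta((\epsilon^2+1/n)/\mu)$ for $\mu$-strongly convex losses. We also obtain the optimal rate for heavy-tailed gradients. None of these algorithms needs to know $\epsilon$. Finally, we determine how far the phenomenon extends. If each corrupted example may take one of $D$ forms, as in relabeling with $D$ classes, the minimax rate is $\Theta(\epsilon+1/\sqrt n+\sqrt\epsilon\,\min\{1,(\log D)/n\}^{1/3})$.

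## 1 Introduction

In stochastic convex optimization, a learner receives $n$ independent convex losses and seeks a point whose expected loss is nearly minimal. In practice, examples are often removed before training. Users request erasure, filters discard records, and attackers suppress them. Suppose that an $\epsilon$ fraction is removed by a fixed rule applied to each example separately. The survivors are then independent draws from a nearby distribution. For Lipschitz losses on the Euclidean unit ball, the optimal excess risk is of order $\epsilon+1/\sqrt n$.

The problem is harder when the removal depends on the whole sample, because the survivors are no longer independent. Uniform convergence would make this irrelevant, but it fails in high dimension [10, 19]. To our knowledge, the best available guarantees are:

- $\sqrt\epsilon+1/\sqrt n$, by algorithmic stability [5, 17];
- $\epsilon+1/\sqrt n+\tilde O(d/n)$ in dimension $d$, by the analysis of empirical risk minimization (ERM) in [8];
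- $\epsilon+n^{-1/8}$, by the general reduction of [4].

For $d\ge n$ and $\sqrt n$ deletions, these leave the optimal risk anywhere between $n^{-1/2}$ and $n^{-1/4}$. We close this gap.

**Theorem 1.1 (Informal).** Suppose that an adversary sees the sample and deletes an $\epsilon$ fraction of it. Up to universal constants, the minimax excess risk is:

- for convex losses that are $1$-Lipschitz in any norm, on any domain of diameter $\Delta$,
$$(\text{minimax risk without deletions})+\epsilon\Delta;$$
- for $\mu$-strongly convex, $1$-Lipschitz Euclidean losses,
$$(\epsilon^2+1/n)/\mu;$$
- for convex losses on the unit ball, with gradients of size $\Gamma$ in mean square and directional noise of size $\sigma$ in $L^p$,
$$\sigma\epsilon^{1-1/p}+\Gamma/\sqrt n.$$

The last two rates are worst-case over the dimension. No logarithmic factors are hidden.

- The upper bounds are stated in Section 4. They all come from one black-box reduction, which needs neither extra samples nor knowledge of $\epsilon$. On the Euclidean ball, it shows that stochastic gradient descent (SGD), sampling the survivors with replacement, is optimal for all $\epsilon$ simultaneously.
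- Deletion gives the adversary two options per example. With $D$ options, we show that the dimension-free rate gains the term $\sqrt\epsilon\min\{1,(\log D)/n\}^{1/3}$. So seeing the sample gains the adversary only a constant factor, uniformly in $\epsilon$, exactly when $\log D=O(n^{1/4})$.
- The lower bounds are in Section 6. They hold for all learners, including randomized ones that know $\epsilon$.

## 2 Related work

### 2.1 Adaptive and oblivious adversaries.

Blanc, Lange, Malik and Tan [3] asked whether an adversary that sees the sample is stronger than one that only perturbs the distribution. Blanc and Valiant [4] proved that the two are equivalent up to a polynomial increase in sample size. If each example has at most $D$ possible forms, their reduction turns a $k$-sample algorithm into one that uses $O(k^4\log^2D)$ samples, at constant failure probability.

Some polynomial increase is unavoidable for general statistical tasks. It is needed for support size estimation under deletions [4] and for Gaussian mean testing under insertions [7]. On infinite domains, adaptive insertions can destroy learnability altogether [13]. We show that convex learning under deletions needs no such increase, and we find the exact dependence on $D$.

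Our algorithm is bagging [6]. Resampling has been used against poisoning in [4, 12] and in adaptive data analysis in [2]. Our change of measure is a max-information argument in the sense of [9].

### 2.2 Convex learning with deleted or corrupted data.

Sekhari, Acharya, Kamath and Suresh [17] define the deletion capacity of an unlearning scheme through the population risk after the worst deletion from the sample. Their bounds contain the stability terms $\sqrt\epsilon$ for convex losses and $\epsilon/\mu$ for strongly convex losses. For smooth losses with an interior minimizer, one can get a quadratic dependence on $\epsilon$ from the distance to the minimizer, at the price of a condition number. Our strongly convex bound needs no smoothness.

Gao, Lowy, Zhou and Wright [11] allow arbitrary replacements. They obtain $\tilde O(\sigma\sqrt\epsilon+\sigma\sqrt{d/n})$ when the gradient covariance is bounded and the population risk is smooth.

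The closest technique is due to Carmon, Livni and Yehudayoff [8]. They split the excess loss into a linear term and a nonnegative Bregman term, and bound the latter by multiplicative concentration over a net of the domain. We use their decomposition. We replace the net, which is the source of their $d/n$ term, by a comparison of two resampling distributions.

## 3 System model

Let $W\subset\mathbb R^d$ be compact and convex, with diameter $\Delta$ in a norm $\|\cdot\|$ whose dual is $\|\cdot\|_*$. Each example $z$ specifies a convex loss $f(\cdot;z)$ on $W$. The examples $S=(z_1,\dots,z_n)$ are drawn independently from an unknown distribution $P$. Put
$$F(w)=\mathbb E_{z\sim P}f(w;z),\qquad w^*\in\arg\min_WF,\qquad \mathrm{ex}(w)=F(w)-F(w^*).$$

For a function $h$ of $z$, we write $Ph$ for its expectation, $P_nh$ for its sample average, and $P_Th$ for its average over the indices in $T\subset[n]$. The corresponding empirical risks are $F_n$ and $F_T$. The symbols $\lesssim$, $\asymp$ and $C$ refer to universal constants. All maps are assumed measurable.

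**Assumption 3.1 (Lipschitz losses).** The admissible losses are the convex functions on $W$ that are $1$-Lipschitz in $\|\cdot\|$.

Such a loss has a convex $1$-Lipschitz extension to $\mathbb R^d$, and subgradients refer to this extension.

**Assumption 3.2 ($\epsilon$-adaptive deletion).** The adversary knows $P$, $S$ and the learning algorithm. It chooses $T\subset[n]$ with $|T|\ge(1-\epsilon)n$. The learner receives $(z_i)_{i\in T}$ and may then use fresh randomness.

Throughout, $\epsilon n$ is an integer and $1/n\le\epsilon\le1/100$. The minimax risk is
$$R_n(\epsilon)=\inf_{\text{learner}}\ \sup_{P}\ \sup_{\text{adversary}}\ \mathbb E\,\mathrm{ex}(\hat w),$$
and $R_n(0)$ denotes its value without deletions.

We use the stochastic first-order condition ([1]; see also [8]). Under Assumption 3.1, there is a selection $g(z)\in\partial f(w^*;z)$ with $\|g(z)\|_*\le1$ and
$$\langle Pg,\,w-w^*\rangle\ge0\qquad\text{for all }w\in W.\tag{1}$$

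## 4 Algorithms and risk guarantees

**Algorithm.** Let $\mathcal A$ be any learner that takes $n$ examples. The learner $\mathrm{Boot}(\mathcal A)$ draws $i_1,\dots,i_n$ independently and uniformly from $T$ and returns
$$\hat w=\mathcal A(z_{i_1},\dots,z_{i_n}).$$

Let $r(\mathcal A)$ be the worst-case expected excess risk of $\mathcal A$ on $n$ clean examples. The worst case is over all distributions on the class of losses under discussion.

### 4.1 Convex functions

**Theorem 4.1.** Under Assumptions 3.1 and 3.2, for every learner $\mathcal A$, the output of $\mathrm{Boot}(\mathcal A)$ satisfies
$$\mathbb E\,\mathrm{ex}(\hat w)\lesssim r(\mathcal A)+\epsilon\Delta.$$
Consequently, $R_n(\epsilon)\lesssim R_n(0)+\epsilon\Delta$.

On the Euclidean unit ball, projected SGD gives $O(\epsilon+1/\sqrt n)$. On the simplex with the $\ell_1$ norm, mirror descent gives $O(\epsilon+\sqrt{(\log d)/n})$. Each uses $n$ subgradient evaluations.

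### 4.2 Strongly convex functions

In the rest of Section 4, the norm is Euclidean.

**Theorem 4.2.** Suppose in addition that every loss is $\mu$-strongly convex on $W$. Then $\mathrm{Boot}(\mathcal A)$ satisfies
$$\mathbb E\,\mathrm{ex}(\hat w)\lesssim r(\mathcal A)+\frac1\mu\Big(\epsilon^2+\frac1n\Big).$$

ERM has $r(\mathcal A)\le4/(\mu n)$ on this class [19], so the first term can be absorbed.

### 4.3 Heavy-tailed gradients

The next result replaces Assumption 3.1 by moment conditions. The cost of deletion depends only on the noise in a single direction, which can be far smaller than the norm of the gradient.

**Theorem 4.3.** Let $W$ be the unit ball, $2\le p<\infty$ and $0<\sigma\le\Gamma$. Suppose that the losses are convex and differentiable, and that for all $w\in W$ and all unit vectors $v$,
$$\|\nabla f(w;z)\|\le L(z),\qquad PL^2\le\Gamma^2,\qquad \mathbb E\,|\langle\nabla f(w;z)-\nabla F(w),v\rangle|^p\le\sigma^p.$$
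Let $\mathcal A$ be averaged projected SGD, started at $0$, with step size $1/(\Gamma\sqrt n)$. Under Assumption 3.2, $\mathrm{Boot}(\mathcal A)$ satisfies
$$\mathbb E\,\mathrm{ex}(\hat w)\lesssim\sigma\epsilon^{1-1/p}+\Gamma/\sqrt n.$$

**Remark 4.4 (All deletions at once).** Let $\bar w(T)$ be the average of $\hat w$ over the learner's randomness. This is a deterministic function of the survivors. Apply Jensen's inequality against the adversary that maximizes $\mathrm{ex}(\bar w(T))$. Each bound above then also holds for
$$\mathbb E\max_{|T|\ge(1-\epsilon)n}\mathrm{ex}(\bar w(T)).$$

This is the criterion behind deletion capacity [17]. Retraining $\bar w$ is an exact unlearning scheme, if we disregard memory and time. At a target risk $\gamma$ above a constant multiple of the clean rate, and below a small multiple of the trivial bound, it tolerates order $\gamma n$ deletions for convex losses on the unit ball and order $\sqrt{\mu\gamma}\,n$ for strongly convex losses. Stability gives only $\gamma^2n$ and $\mu\gamma n$. By Theorem 6.1, no exact unlearning scheme does better.

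### 4.4 Adversaries of bounded degree

Following [4], we measure an adversary by its number of options per example. Fix $D\ge2$ and maps $\varphi_1=\mathrm{id},\varphi_2,\dots,\varphi_D$ from examples to examples. A *degree-$D$ adversary* sees $S$ and, for at most $\epsilon n$ indices $i$, replaces $z_i$ by some $\varphi_c(z_i)$. Replacing a loss by zero has degree $2$. Changing a label in $[D]$ has degree $D$.

Here the resample size must be tuned. Put
$$\Lambda=\min\{n,\log(nD)\},\qquad k=\big\lfloor\min\{n/2,\ (n/\Lambda)^{2/3}/\epsilon\}\big\rfloor.$$
Draw $k$ of the observed examples uniformly with replacement. Let $\hat w$ minimize their average loss plus $\|w\|^2/(2\sqrt k)$ over $W$.

**Theorem 4.5.** Let $W$ be the unit ball, and let all losses be convex and $1$-Lipschitz. Against every degree-$D$ adversary,
$$\mathbb E\,\mathrm{ex}(\hat w)\lesssim\epsilon+\frac1{\sqrt n}+\sqrt\epsilon\,\min\Big\{1,\frac{\log D}n\Big\}^{1/3}.$$

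## 5 Proofs of the main risk guarantees

This section proves Theorems 4.1 and 4.2. Theorems 4.3 and 4.5 build on the same tools and are proved in Appendices A and B.

### 5.1 Key challenges

Through its choice of $T$, the adversary can make the resample carry about $\epsilon n$ nats of information on the examples that were not drawn. That is enough to bias a general bounded average by $\sqrt\epsilon$. To do better we use convexity. As in [8], write
$$f(w;z)-f(w^*;z)=\langle g(z),w-w^*\rangle+B_w(z).$$
Then $0\le B_w\le2\|w-w^*\|$, and $B_w$ is $2$-Lipschitz in $w$. For every $a\ge1$, inequality (1) gives
$$\mathrm{ex}(w)\le a\big(F_T(w)-F_T(w^*)\big)+a\langle(P-P_T)g,\,w-w^*\rangle+\big(PB_w-aP_TB_w\big).\tag{2}$$
Indeed, the right side exceeds the left by $(a-1)\langle Pg,w-w^*\rangle$.

The first term is controlled by $\mathcal A$. Given $S$ and $T$, the resample is a clean sample from the distribution $P_T$. Hence
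$$\mathrm{opt}:=F_T(\hat w)-\min_WF_T\quad\text{satisfies}\quad\mathbb E\,\mathrm{opt}\le r(\mathcal A).\tag{3}$$

Two terms remain.

- **Overfitting.** The adversary may steer $\hat w$ to a point where $B_{\hat w}$ is small on the sample but large on the population. Since $B_w$ is nonnegative, we will pay linearly in the leaked information, rather than by its square root.
- **Selection bias.** The mean $P_Tg$ is biased. This term is linear in $w$, so it can be bounded uniformly over $T$ and $w$.

### 5.2 Overfitting

The following lemma treats a family of test functions. The deletion theorems need only one function, with $J_\theta=\emptyset$ and $\pi_\theta=1$.

**Lemma 5.1.** Let $T$ satisfy Assumption 3.2. Let $I=(i_1,\dots,i_k)$ be independent uniform draws from $T$, and let $\omega$ be an independent random seed. For each $\theta$ in a finite set, fix a set $J_\theta\subset[n]$ and a weight $\pi_\theta>0$, with $\sum_\theta\pi_\theta\le1$.

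Let $h_\theta$ be a $[0,1]$-valued function of $z$, determined through a fixed rule by $I$, $\omega$ and $(z_i)_{i\in I\cup J_\theta}$. Suppose that $h_\theta\equiv0$ whenever fewer than $n/8$ indices lie outside $I\cup J_\theta$.

Then there is a random variable $Y\ge0$ with $\Pr(Y>y)\le e^{-y}$ such that, for all $\theta$ simultaneously,
$$Ph_\theta\le16P_nh_\theta+\frac{16}n\Big(2\epsilon k+\log\frac1{\pi_\theta}+Y\Big).$$

*Proof.* Define
$$V=\sum_\theta\pi_\theta\exp\Big(\frac n{16}Ph_\theta-\sum_{i=1}^nh_\theta(z_i)\Big).$$
This is a nonnegative function of $(S,I,\omega)$ alone.

Consider first a reference experiment in which $I$ is uniform on $[n]^k$ and independent of $S$. Fix $\theta$, and condition on $I$, $\omega$ and $(z_i)_{i\in I\cup J_\theta}$. Then $h_\theta$ is fixed, and the other examples are independent draws from $P$. Either $h_\theta\equiv0$, or there are at least $n/8$ such examples. Dropping the remaining nonnegative summands and using $e^{-x}\le1-x/2$ on $[0,1]$, we obtain the conditional bound
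$$\mathbb E_{\rm ref}\exp\Big(-\sum_ih_\theta(z_i)\Big)\le(1-Ph_\theta/2)^{n/8}\le e^{-nPh_\theta/16}.$$
Thus $\mathbb E_{\rm ref}V\le1$.

In the actual experiment, given $S$ and $T$, each value of $I$ has probability at most $((1-\epsilon)n)^{-k}\le e^{2\epsilon k}n^{-k}$. Hence $\mathbb EV\le e^{2\epsilon k}$.

Set $Y=(\log V-2\epsilon k)_+$. Markov's inequality gives the tail bound. Each summand of $V$ is at most $V$, which gives the claimed inequality. ∎

For $\mathrm{Boot}(\mathcal A)$ we have $k=n$. Let $\mathcal E$ be the event that at least $n/8$ indices of $[n]$ are never drawn. Given $T$, Jensen's inequality shows that the expected number of such indices is at least $n(1-1/n)^n\ge n/4$. Changing one draw changes this number by at most one. McDiarmid's inequality therefore gives
$$\Pr(\mathcal E^c)\le e^{-n/32}\le32/n.\tag{4}$$

Let $h$ be a $[0,1]$-valued function determined by $\hat w$. Apply Lemma 5.1 to $h\mathbf 1_{\mathcal E}$, and use $P_nh\le P_Th+\epsilon$. On $\mathcal E$, we get
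$$Ph\le16P_Th+48\epsilon+16Y/n.\tag{5}$$

### 5.3 Selection bias

Since $\|g\|_*\le1$, every admissible $T$ satisfies
$$\|(P_n-P_T)g\|_*\le2\epsilon.\tag{6}$$
The remaining sampling error is bounded by the clean minimax risk. This is a standard kind of comparison with Rademacher complexity, and we include a proof.

**Lemma 5.2.** Under Assumption 3.1, $\ \mathbb E\sup_{w\in W}\langle(P-P_n)g,\,w-w^*\rangle\le12R_n(0)$.

*Proof.* Let $\psi(v)=\max_{w\in W}\langle v,w\rangle$, and let $\zeta_i$ be independent uniform signs. Put
$$\rho=\sup_{\|g_1\|_*,\dots,\|g_n\|_*\le1}\mathbb E\,\psi\Big(\sum_{i\le n}\zeta_ig_i\Big).$$
By symmetrization, the left side of the lemma is at most $2\rho/n$. It suffices to show that $R_n(0)\ge\rho/(6n)$.

Fix $g_1,\dots,g_n$, and repeat each three times to obtain $\tilde g_1,\dots,\tilde g_{3n}$. Let the data distribution be uniform on the linear losses $-\zeta_i\langle\tilde g_i,\cdot\rangle$, for $i\le3n$.

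A learner observes at most $n$ of the signs, and its output is independent of the others. Its expected population loss is therefore at least $-\rho/(3n)$.

A sum of three signs is a uniform sign times an independent magnitude of mean $3/2$. By Jensen's inequality, the expected optimal loss is at most $-\frac1{3n}\cdot\frac32\,\mathbb E\psi(\sum_{i\le n}\zeta_ig_i)$. Subtracting and taking the supremum over $g_1,\dots,g_n$ gives $R_n(0)\ge\rho/(6n)$. ∎

### 5.4 Combining the bounds

Apply (5) to $h=B_{\hat w}/(2\|\hat w-w^*\|)$, with $h=0$ if $\hat w=w^*$. Insert the result into (2) with $a=16$, and use (6). On $\mathcal E$,
$$\mathrm{ex}(\hat w)\le16\,\mathrm{opt}+16\langle(P-P_n)g,\,\hat w-w^*\rangle+\|\hat w-w^*\|\,(128\epsilon+32Y/n).\tag{7}$$

*Proof of Theorem 4.1.* We always have $\mathrm{ex}(\hat w)\le\Delta$, and $\mathbb EY\le1$. Combining (3), (4), (7) and Lemma 5.2 gives
$$\mathbb E\,\mathrm{ex}(\hat w)\le16r(\mathcal A)+192R_n(0)+128\epsilon\Delta+64\Delta/n.$$
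The theorem follows because $R_n(0)\le r(\mathcal A)$ and $1/n\le\epsilon$. ∎

*Proof of Theorem 4.2.* Put $\Xi=16\|(P-P_n)g\|+128\epsilon+32Y/n$. Since $\mathbb E\|(P-P_n)g\|^2\le1/n$ and $\mathbb EY^2\le2$, we have $\mathbb E\,\Xi^2\lesssim\epsilon^2+1/n$. Strong convexity gives
$$\|\hat w-w^*\|\,\Xi\le\frac\mu4\|\hat w-w^*\|^2+\frac{\Xi^2}\mu\le\frac12\mathrm{ex}(\hat w)+\frac{\Xi^2}\mu.$$
By (7), $\mathrm{ex}(\hat w)\le32\,\mathrm{opt}+2\Xi^2/\mu$ on $\mathcal E$.

Every $w\in W$ satisfies $\frac\mu2\|w-w^*\|^2\le\mathrm{ex}(w)\le\|w-w^*\|$, and hence $\mathrm{ex}(w)\le2/\mu$. Taking expectations and using (3) and (4) completes the proof. ∎

## 6 Minimax lower bounds

We now show that each rate in Section 4 is optimal.

**Theorem 6.1.** Under Assumption 3.2:

1. For every domain and norm, $R_n(\epsilon)\ge\max\{R_n(0),\ \epsilon\Delta/8\}$.
2. For the class in Theorem 4.2 on $W=[-\frac1{2\mu},\frac1{2\mu}]$, the minimax risk is $\gtrsim(\epsilon^2+1/n)/\mu$.
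3. For the class in Theorem 4.3 in sufficiently large dimension, the minimax risk is $\gtrsim\sigma\epsilon^{1-1/p}+\Gamma/\sqrt n$.

**Theorem 6.2.** For all $n$, $\epsilon$ and $D\ge2$, there are a family of convex $1$-Lipschitz losses on a Euclidean unit ball and maps $\varphi_1,\dots,\varphi_D$ with the following property. For every learner, some distribution and some degree-$D$ adversary force
$$\mathbb E\,\mathrm{ex}(\hat w)\gtrsim\epsilon+\frac1{\sqrt n}+\sqrt\epsilon\,\min\Big\{1,\frac{\log D}n\Big\}^{1/3}.$$

### 6.1 Proof and comparison of the lower bounds

*Proof of Theorem 6.1.* The terms involving $\epsilon$ come from hiding the rare examples that distinguish two distributions. Su, Xiang, Xu and Yang [20] use this argument for client dropouts.

Under $P_\pm$, let $z=\pm a$ with probability $\epsilon/2$, and let $z=0$ otherwise. The adversary deletes all nonzero examples if there are at most $\epsilon n$ of them. By Markov's inequality, this happens with probability at least $1/2$. Couple the two samples so that their nonzero positions agree. On that event the learner's inputs are identical. So if the two excess risks sum to at least $b$ at every $w$, one of the expected risks is at least $b/4$.

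*Part 1.* Choose $v$ with $\|v\|_*=1$ such that the range of $\langle v,\cdot\rangle$ on $W$ has length $\Delta$. Take $f(w;z)=z\langle v,w\rangle$. Then $b=\epsilon a\Delta/2$, and we set $a=1$. The bound $R_n(\epsilon)\ge R_n(0)$ holds because the adversary may delete nothing.

*Part 2.* Take $f(w;z)=\mu w^2/2+zw$ with $|z|\le1/2$, so that $\mathrm{ex}(w)=(\mu w+\mathbb Ez)^2/(2\mu)$. With $a=1/2$ we get $b=\epsilon^2/(16\mu)$. With $z\in\{\pm1/2\}$ and no deletions, the task is to estimate a Bernoulli mean in squared error, which costs $\gtrsim1/(\mu n)$.

*Part 3.* Use the losses of Part 1 with $a=\frac\sigma2(\epsilon/2)^{-1/p}$. The moment conditions hold, and $b\gtrsim\sigma\epsilon^{1-1/p}$.

For the second term, take $f(w;z)=-\langle z,w\rangle$. Let $z\in\{\pm\Gamma/\sqrt d\}^d$ have independent coordinates with means $\zeta_j\Gamma/(2\sqrt{dn})$, where $\zeta$ is a uniform sign vector. Each centered unit projection of $z$ is $(\Gamma/\sqrt d)$-sub-Gaussian, so the moment conditions hold for large $d$.

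By Pinsker's inequality, the sample laws under $\zeta_j=1$ and $\zeta_j=-1$ are within total variation distance $\sqrt{3/8}$. Hence $\mathbb E\,(\mathbb E[\zeta_j\mid S])^2\le\sqrt{3/8}$. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{ex}(\hat w)=\frac\Gamma{2\sqrt n}\Big(1-\frac{\mathbb E\langle\zeta,\hat w\rangle}{\sqrt d}\Big)\ge\frac\Gamma{2\sqrt n}\big(1-(3/8)^{1/4}\big).\qquad∎$$

Apart from respecting its budget, this adversary applies a fixed rule to each example. Our upper bounds show that inspecting the whole sample improves on it by at most a constant factor.

The last term of Theorem 6.2 does require adaptivity. The adversary finds a direction that is harmful on the population but happens to look harmless on the sample. It then advertises that direction by spreading a codeword over many labels. The proof is in Appendix C.

**Remark 6.3 (The role of resampling).** Lemma 5.1 needs a constant fraction of the sample to be left out of each resample. We do not know whether regularized ERM on all the survivors attains the same rates.

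## Appendix A: Proof of Theorem 4.3

Take $g(z)=\nabla f(w^*;z)$. Then (1), (2), (4) and (5) still hold. Put $\tau=\sigma\epsilon^{-1/p}$, so that the target is $\epsilon\tau+\Gamma/\sqrt n$.

**Optimization.** With step size $\eta$, the standard SGD bound [18, Chapter 14] gives
$$\mathbb E[\mathrm{opt}\mid S,T]\le\frac1{2\eta n}+\frac\eta2P_TL^2.$$
Since $P_TL^2\le2P_nL^2$, we get $\mathbb E\,\mathrm{opt}\le2\Gamma/\sqrt n$.

**Overfitting.** For every fixed $w$,
$$B_w(z)=\int_0^1\langle\nabla f(w^*+t(w-w^*);z)-g(z),\,w-w^*\rangle\,dt.$$
Hence $PB_w\le4\Gamma$ and $\|B_w-PB_w\|_{L^p(P)}\le4\sigma$. With $b_w=PB_w+4\tau$, it follows that
$$P(B_w-b_w)_+\le(4\sigma)^p/(4\tau)^{p-1}=4\epsilon\tau.$$
Apply (5) to $h=\min\{B_{\hat w}/b_{\hat w},1\}$. On $\mathcal E$,
$$PB_{\hat w}\le16P_TB_{\hat w}+4\epsilon\tau+(PB_{\hat w}+4\tau)(48\epsilon+16Y/n).$$
Since $48\epsilon\le1/2$, this rearranges to
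$$PB_{\hat w}-32P_TB_{\hat w}\lesssim\epsilon\tau+(\Gamma+\tau)Y/n.$$
The right side has expectation $\lesssim\epsilon\tau+\Gamma/n$, because $1/n\le\epsilon$.

**Selection bias.** We use a truncation argument familiar from robust mean estimation [15]. Put $\xi_i=g(z_i)-Pg$. For every admissible $T$,
$$\Big\|\sum_{i\in T}\xi_i\Big\|\le\Big\|\sum_{i\le n}\xi_i\Big\|+\epsilon n\tau+\sup_{\|v\|=1}\sum_{i\le n}(\langle\xi_i,v\rangle-\tau)_+.$$
For fixed $v$, each summand in the last term has mean at most $\sigma^p/\tau^{p-1}=\epsilon\tau$. By symmetrization and contraction, the supremum has mean at most $\epsilon n\tau+2\Gamma\sqrt n$. Therefore $\mathbb E\|(P-P_T)g\|\lesssim\epsilon\tau+\Gamma/\sqrt n$.

Insert these three bounds into (2) with $a=32$. Off $\mathcal E$, use $\mathrm{ex}\le2\Gamma$ and (4). ∎

## Appendix B: Proof of Theorem 4.5

The proof describes $\hat w$ at several resolutions. Large values of $B_{\hat w}$ can be detected from a coarse description, which mentions only a few corrupted examples. We combine Maurey's sampling argument [16] with sample compression [14].

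Choose a set $T$ of exactly $(1-\epsilon)n$ unmodified indices. Let $N$ be the number of draws outside $T$. Then $N\sim\mathrm{Bin}(k,\epsilon)$, independently of the sample and the adversary. Conditionally on $N$, the other $k-N$ draws form a tuple $I$ of independent uniform elements of $T$.

For a tuple $\alpha=((j_l,c_l))_{l\le s}\in([n]\times[D])^s$, let $w[\alpha]$ be the minimizer over $W$ of
$$G_\alpha(w)=\frac1k\sum_{i\in I}f(w;z_i)+\frac N{ks}\sum_{l\le s}f(w;\varphi_{c_l}(z_{j_l}))+\frac{\|w\|^2}{2\sqrt k}.$$
The first sum counts multiplicities, and the second is omitted if $s=0$. We have $\hat w=w[\hat\alpha]$, where $\hat\alpha$ lists the $N$ draws outside $T$.

**Lemma B.1.** For each $0\le s\le N$, some tuple $\alpha$ of length $s$ satisfies
$$\|w[\alpha]-\hat w\|\le\frac N{\sqrt{k\max\{s,1\}}}.$$

*Proof.* The case $N=0$ is trivial. Otherwise, choose subgradients at $\hat w$ of the terms of $G_{\hat\alpha}$ whose sum $v$ satisfies $\langle v,w-\hat w\rangle\ge0$ on $W$. Let $a_1,\dots,a_N$ be the chosen subgradients of the $N$ losses listed in $\hat\alpha$. They have norm at most one.

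For $s\ge1$, the average of $s$ independent uniform draws from $a_1,\dots,a_N$ has mean squared distance at most $1/s$ from their mean. Fix a draw that attains this bound, and let $\alpha$ be the corresponding tuple. For $s=0$, take the empty tuple. In both cases $G_\alpha$ has a subgradient $v'$ at $\hat w$ with
$$\|v'-v\|\le\frac N{k\sqrt{\max\{s,1\}}}.$$
Since $G_\alpha$ is $k^{-1/2}$-strongly convex,
$$k^{-1/2}\|w[\alpha]-\hat w\|^2\le\langle v',\hat w-w[\alpha]\rangle\le\|v'-v\|\,\|w[\alpha]-\hat w\|.\qquad∎$$

**Lemma B.2.** Conditionally on $N$, there is $Y\ge0$ with $\mathbb EY\le1$ such that
$$PB_{\hat w}\le112P_nB_{\hat w}+\frac Cn\Big(\epsilon k+\log n+Y+\frac{N^{3/2}}{\sqrt k}\log(nD)\Big).$$

*Proof.* Write $B=B_{\hat w}$, which takes values in $[0,4]$. If $N=0$, apply Lemma 5.1 to $B/4$. Otherwise put
$$s_j=\lfloor N/4^j\rfloor,\qquad t_j=3\cdot2^j\sqrt{N/k},\qquad\mathcal J=\{j\ge0:\ t_j<4/3\}.$$
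Note that $|\mathcal J|<n$. Apply Lemma 5.1 to the following functions:

- $\min\{B_{w[\alpha]}/(3t_0),1\}$, for all $\alpha$ of length $N$;
- $\mathbf 1\{B_{w[\alpha]}>2t_j\}$, for all $j\in\mathcal J$ and all $\alpha$ of length $s_j$.

For a tuple of length $s$, let $J_\theta$ be its set of indices and let $\pi_\theta=(nD)^{-s}/n$. These weights sum to at most one, and $|I\cup J_\theta|\le k\le n/2$.

Since $\max\{s_j,1\}\ge N/(2\cdot4^j)$, Lemma B.1 provides $\alpha_j$ of length $s_j$ with $|B_{w[\alpha_j]}-B|\le t_j$ everywhere. Thus
$$\mathbf 1\{B>3t_j\}\le\mathbf 1\{B_{w[\alpha_j]}>2t_j\}\le\mathbf 1\{B>t_j\}.$$
Write $\delta(s)=16\,(2\epsilon k+\log n+Y+s\log(nD))/n$. Lemma 5.1 now yields
$$P\min\{B,3t_0\}\le16P_nB+3t_0\delta(N),\qquad P(B>3t_j)\le16P_n(B>t_j)+\delta(s_j).$$

Because the $t_j$ double, we have pointwise
$$B\le\min\{B,3t_0\}+\sum_{j\in\mathcal J}3t_j\mathbf 1\{B>3t_j\},\qquad\sum_{j\in\mathcal J}t_j\mathbf 1\{B>t_j\}\le2B.$$
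Combining the last two displays,
$$PB\le112P_nB+3t_0\delta(N)+3\sum_{j\in\mathcal J}t_j\delta(s_j).$$
The lemma follows from $t_0\le3$, $\ \sum_{\mathcal J}t_j\le8/3$ and $\sum_jt_js_j\le2t_0N$. ∎

**The case $\log(nD)\le n$.** Regularized ERM on $k$ independent draws has expected excess risk $O(1/\sqrt k)$ for the distribution they come from [18, Chapter 13]. Here that is the empirical distribution of the corrupted sample. Undoing the corruption changes differences of empirical risks by at most $4\epsilon$. Hence
$$\mathbb E[F_n(\hat w)-F_n(w^*)]\lesssim k^{-1/2}+\epsilon.$$

Our choice of $k$ gives $\epsilon k\ge1/4$, so $\mathbb EN^{3/2}\le(\mathbb EN^2)^{3/4}\lesssim(\epsilon k)^{3/2}$. Use (2) with $[n]$ in place of $T$ and $a=112$. Together with Lemma B.2 and $\mathbb E\|(P-P_n)g\|\le n^{-1/2}$, it gives
$$\mathbb E\,\mathrm{ex}(\hat w)\lesssim\epsilon+\frac1{\sqrt k}+\frac{\epsilon^{3/2}k\Lambda}n\lesssim\epsilon+\frac1{\sqrt n}+\sqrt\epsilon\Big(\frac\Lambda n\Big)^{1/3}.$$
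The part $\log n$ of $\Lambda=\log n+\log D$ is absorbed, since
$$\sqrt\epsilon\,\big((\log n)/n\big)^{1/3}\lesssim\sqrt\epsilon\,n^{-1/4}\le\epsilon+n^{-1/2}.$$

**The case $\log(nD)>n$.** Now $\log D\ge n/2$ and $k\asymp1/\epsilon$, and the target is $\sqrt\epsilon$. Let $\tilde w$ be the same estimator computed from the same indices of the uncorrupted sample. By Lemma B.1, both $\hat w$ and $\tilde w$ lie within $N/\sqrt k$ of $w[\emptyset]$. So $\mathbb E\|\hat w-\tilde w\|\le2\epsilon\sqrt k\le2\sqrt\epsilon$.

Apply Lemma 5.1 with $T=[n]$ and $h=B_{\tilde w}/4$, and then (2) with $a=16$. This gives $\mathbb E\,\mathrm{ex}(\tilde w)\lesssim k^{-1/2}+\epsilon\lesssim\sqrt\epsilon$. Since $F$ is $1$-Lipschitz, the proof is complete. ∎

## Appendix C: Proof of Theorem 6.2

It suffices to obtain each of the three terms separately. The term $1/\sqrt n$ holds without corruption. The term $\epsilon$ follows from Part 1 of the proof of Theorem 6.1, with deletion replaced by the map $z\mapsto0$.

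For the third term, we use random penalties of the type introduced by Feldman [10]. Planting false data that are consistent with the observed sample also underlies the separation in [13].

**The code.** Put
$$K=\lfloor1/\epsilon\rfloor,\qquad M=\max\{24,\lceil(n/\log D)^{2/3}\rceil\},\qquad q=\min\Big\{\frac12,\frac{M\log D}{24n}\Big\}.$$
A Hamming ball of radius $M/4$ in $[D]^M$ has at most $e^{0.563M}(D-1)^{M/4}\le D^{5M/6}$ points. Greedy selection therefore gives a code $\mathcal C\subset[D]^M$ with $|\mathcal C|\ge D^{M/6}$ and pairwise distances at least $M/4$.

Work in $\mathbb R^{K\times M\times D}$. For $j\in[K]$ and $c\in\mathcal C$, define the unit vector
$$u_{j,c}=M^{-1/2}\sum_{m\le M}e_{j,m,c_m}.$$
Vectors in different blocks $j$ are orthogonal. Distinct vectors in the same block have inner product at most $3/4$.

**The distribution.** Draw $c^1,\dots,c^K$ independently and uniformly from $\mathcal C$. Given these codewords, an example has one of two types.

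- *Pointers.* For each $j$, with probability $\epsilon/4$, the example is $(j,m,y)$, where $m$ is uniform on $[M]$ and the label is $y=c^j_m$. Its loss is $-w_{j,m,y}$.
- *Penalties.* With the remaining probability, which is at least $3/4$, the example is a set $H\subset[K]\times\mathcal C$. It contains each pair $(j,c)$ with $c\ne c^j$ independently with probability $q$, and no other pairs. Its loss is
$$\max_{(j,c)\in H}\Big(\langle u_{j,c},w\rangle-\frac3{4\sqrt K}\Big)_+,$$
or zero if $H$ is empty.

All losses are convex and $1$-Lipschitz. The maps $\varphi_1,\dots,\varphi_D$ shift the label of a pointer cyclically and leave penalties unchanged.

Put $w^*=K^{-1/2}\sum_ju_{j,c^j}$ and $\beta=\epsilon\sqrt K/(4\sqrt M)$. The pointers contribute $-\beta\langle w^*,w\rangle$ to $F(w)$, and every penalty in the support vanishes at $w^*$. So $w^*$ is optimal. For every $j$ and every $c\ne c^j$,
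$$\mathrm{ex}(w)\ge\beta\big(1-\langle w^*,w\rangle\big)+\frac{3q}4\Big(\langle u_{j,c},w\rangle-\frac3{4\sqrt K}\Big)_+.\tag{8}$$

**An accurate learner follows the pointers.** We show that every learner has worst-case risk at least
$$\min\Big\{\frac\beta{512},\ \frac{3q}{128\sqrt K}\Big\}.\tag{9}$$
We may assume that its risk on clean samples, averaged over the codewords, is at most $\beta/512$. Let $x_j=\sqrt K\langle u_{j,c^j},\hat w\rangle$. The average of the $x_j$ is $\langle w^*,\hat w\rangle$, and the average of their squares is at most one. For an independent uniform block $J$, inequality (8) therefore gives
$$\mathbb E(1-x_J)^2\le2\,\mathbb E\big(1-\langle w^*,\hat w\rangle\big)\le1/256.$$
By Markov's inequality,
$$\Pr(x_J\le7/8)\le1/4.\tag{10}$$

**The attack.** The adversary picks $J$ uniformly. Let $U$ be the set of codewords $c$ such that $(J,c)$ lies in none of the sampled penalty sets. It picks $c'$ uniformly from $U$. Let $\tilde S$ be the sample in which all pointers of block $J$ are relabeled according to $c'$. The adversary submits $\tilde S$ if there are at most $\epsilon n$ such pointers, and submits $S$ otherwise. We bound three failure probabilities.

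1. The expected number of pointers in block $J$ is $\epsilon n/4$. So the budget is exceeded with probability at most $1/4$.

2. Given the number $n'\le n$ of penalties, $|U|-1$ is binomial with parameters $|\mathcal C|-1$ and $(1-q)^{n'}$. Since $(1-q)^n\ge e^{-2qn}\ge D^{-M/12}$,
$$\Pr(c'=c^J)=\mathbb E\frac1{|U|}\le\frac1{|\mathcal C|(1-q)^n}\le D^{-M/12}\le\frac14.$$

3. Condition on $J$, on the other codewords, and on the whole sample except the labels of the pointers in block $J$. The likelihood of $c^J$ is constant on $U$ and zero elsewhere, so $c^J$ is conditionally uniform on $U$. Hence replacing $(c^J,S)$ by $(c',\tilde S)$ preserves the joint law of $J$, the codewords and the sample. By (10), the learner's output on $\tilde S$ satisfies $\langle u_{J,c'},\hat w\rangle\le7/(8\sqrt K)$ with probability at most $1/4$.

With probability at least $1/4$, none of these failures occurs. Then (8), applied to the true distribution with $(j,c)=(J,c')$, gives $\mathrm{ex}(\hat w)\ge3q/(32\sqrt K)$. This proves (9).

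Finally, let $\nu=\min\{1,(\log D)/n\}$. Then $K\asymp1/\epsilon$, $M\asymp\nu^{-2/3}$ and $q\gtrsim\nu^{1/3}$. Both terms in (9) are therefore $\gtrsim\sqrt\epsilon\,\nu^{1/3}$. ∎
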